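\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ron}{\mathsf{on}}
\newcommand{\roff}{\mathsf{off}}
\newcommand{\rfair}{\mathsf{fair}}
\newcommand{\rext}{\mathsf{ext}}
\allowdisplaybreaks

\begin{document}
\title{TRACE-DFL: Near-Optimal Private Decentralized Learning from Single-Point Loss Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private derivative-free learning spends two budgets at each of $N$ clients: $T$ noisy loss queries and a privacy loss $\epsilon$. The stationarity and consensus bound of SPADE-DFL stays at order $T^{-1/3}$ or above for every $N$ and contains an unevaluated clipping error. This paper develops TRACE-DFL, which assembles gradients from a few clipped scalar reports per client. For smooth nonconvex Lipschitz losses, finite-variance query noise and $\epsilon\le1$, it attains
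$\widetilde{\mathcal O}((N\epsilon^2T^2)^{-1/5}+(N\epsilon^2)^{-2/3})$,
up to dimension factors, with client-level privacy for the whole transcript. We prove that the first term is unavoidable for fully interactive protocols with a public query schedule, even when all clients hold the same bounded loss. In polylogarithmic dimension, this determines the minimax rate up to logarithms for $\log N\lesssim T\le(N\epsilon^2)^{7/6}$. Without privacy, the method attains $\mathcal O((NT)^{-1/3})$ and uses $\mathcal O(T^{1/3})$ rounds on a fixed graph, compared with $\Theta(T^{2/3})$ for SPADE-DFL.
\end{abstract}

\section{Introduction}
In decentralized federated learning (DFL), clients fit a common model by talking to their neighbors. If a client can only evaluate its loss with noise, its query budget limits what it learns about its own objective. If its messages must also be private, a second budget limits what it can pass on.

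Wei \emph{et al.}~\cite{spade} treat both constraints with SPADE-DFL. After $K$ rounds of $\tau$ local updates, with $T=K\tau$, stepsize $\eta$ and smoothing radius $\mu$, their main theorem bounds the stationarity and consensus error by
\begin{multline}
\mathcal O\Bigl(\frac1{T\eta\mu}+\frac\eta\mu+\mu^2+\eta^2\tau^2
+\Bigl(1+\frac1{\tau\eta^2\mu^2}\Bigr)\overline{\mathcal E}_{\rm cl}\\
+\Bigl(1+\frac1{N\tau\eta\mu}\Bigr)\overline{\mathcal E}_{\rm dp}\Bigr).
\label{eq:spade}
\end{multline}
Here $\overline{\mathcal E}_{\rm cl}$ and $\overline{\mathcal E}_{\rm dp}$ are the mean squared clipping error and release noise. The first three terms have product $1/T$, so their sum is at least $3T^{-1/3}$ however many clients participate. The clipping error is not estimated, and no lower bound is given. This leaves a basic question. \emph{What accuracy can $N$ private clients reach with $T$ loss queries each?}

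The model of~\cite{spade} controls only the second moment of a query. Its mean may therefore be carried by rare large answers. Clipping those answers causes bias, while keeping them requires more release noise. We show that, as a result, clients and queries enter the private rate through $NT^2$, whereas they enter the nonprivate rate through $NT$. The paper makes three contributions.
\begin{enumerate}
\item \textbf{An explicit private rate.}
Under $\rho$-zero-concentrated differential privacy (zCDP) with $\rho\le1$, TRACE-DFL (tree-recursive aggregation of clipped evaluations) attains
\[
\widetilde{\mathcal O}\Bigl(\Bigl(\frac{d^3}{N\rho T^2}\Bigr)^{1/5}+\Bigl(\frac d{N\rho}\Bigr)^{2/3}\Bigr)
\]
in dimension $d$, with all clipping errors included. The second term is the rate known for exact gradients~\cite{lowy}.

\item \textbf{A matching lower bound.}
The order $(N\epsilon^2T^2)^{-1/5}$ cannot be improved, up to logarithms, by any $(\epsilon,\delta)$-private protocol with a public query schedule and polynomially small $\delta$. The graph, the number of rounds and the message size are unrestricted. The hard instance has polylogarithmic dimension and satisfies the uniform query-moment bound of~\cite{spade}.

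\item \textbf{Fewer exchanges.}
Accuracy $\gamma$ takes $\mathcal O(\gamma^{-1})$ rounds on a fixed graph, with or without privacy. The nonprivate schedule of~\cite{spade} uses order $\gamma^{-2}$.
\end{enumerate}

Section~II reviews earlier work, Section~III describes the method, and Section~IV states the guarantees. The proofs are in the appendices. The study is theoretical and reports no experiments.

\section{Related Work}
\subsection{Communication in Decentralized Learning}
SPADE-DFL builds on local training ADMM~\cite{ren}. Its successor VALUE-DFL~\cite{value} treats deployed models and changing objectives. For a fixed objective, it retains the rate $T^{-1/3}$ with order $T^{2/3}$ exchanges. With gradient oracles, $\mathcal O(\gamma^{-1})$ rounds are known to suffice on a fixed graph~\cite{lu}. Our nonprivate corollary is the expected derivative-free counterpart, and the main new results concern private training.

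\subsection{Learning from Function Values}
We use spherical smoothing~\cite{flaxman} and the concentration of symmetric differences~\cite{shamir}. Each value carries its own noise, as in the single-point model of~\cite{mhanna}. Jin \emph{et al.}~\cite{jin} show that smoothing tolerates a small uniform error in function values, and that a slightly larger error can conceal a descent direction. Both ideas are used here.

Our hard function uses hidden directions and a bounded change of variables as in Carmon \emph{et al.}~\cite{carmon}. Their dimension is polynomial in the inverse accuracy, which is too large to identify the exponent of a derivative-free method. Zhou \emph{et al.}~\cite{zhou} use recursion over scales to obtain first-order lower bounds in fixed dimension, and report an earlier construction in logarithmic dimension. We also reuse coordinates across scales, through a counter in which the next hidden direction has only a small effect on the function value.

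\subsection{Privacy across Distributed Interactions}
Recursive gradient differences~\cite{spider} improve private nonconvex rates when the noise is scaled to the step length~\cite{arora,lowy,murata}. Their arrangement in a binary tree comes from~\cite{asi,arora}. These methods observe gradients, and DPZero~\cite{dpzero} observes exact losses. Neither setting involves a budget of noisy queries.

Duchi \emph{et al.}~\cite{djw} use rare outliers to show that locally private mean estimation is slower under moment assumptions. Kent \emph{et al.}~\cite{kent} study estimation with several observations per client. Lower bounds for fully interactive protocols use the product structure of transcripts~\cite{joseph,rogers}. We combine rare outliers with this product structure along an adaptively queried chain. Table~\ref{tab} compares the resulting guarantees.

\begin{table*}[t]
\centering
\caption{Squared-gradient bounds, with dimension and logarithmic factors omitted and $N_\epsilon=N\epsilon^2$.}
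\label{tab}
\begin{tabular}{llll}
\toprule
Result & Feedback & Without privacy & With client-level privacy\\
\midrule
SPADE-DFL~\cite{spade} & noisy values & $T^{-1/3}$ in $T^{2/3}$ rounds & implicit, see \eqref{eq:spade}\\
VALUE-DFL~\cite{value} & noisy values & $T^{-1/3}$ in $T^{2/3}$ rounds & --\\
Private SPIDER~\cite{lowy} & exact gradients & -- & $N_\epsilon^{-2/3}$\\
TRACE-DFL & noisy values & $(NT)^{-1/3}$ in $T^{1/3}$ rounds & $(N_\epsilon T^2)^{-1/5}+N_\epsilon^{-2/3}$\\
Lower bound (Theorem~\ref{thm:lower}) & noisy values & -- & $(N_\epsilon T^2)^{-1/5}$ for $T\le N_\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Problem Formulation and Methodology}
\subsection{Problem Formulation}
Client $i\in\{1,\dots,N\}$, with $N\ge2$, holds $f_i:\R^d\to\R$. The objective is $F=N^{-1}\sum_if_i$, and $x_0$ is a public initial model. The letters $c,C$ denote positive universal constants that may change between occurrences.

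\begin{assumption}\label{a1}
Each $f_i$ is $L$-smooth with $\|\nabla f_i\|^2\le2L\Delta$, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{a2}
The clients communicate in synchronous rounds on a fixed connected undirected graph of diameter $D$.
\end{assumption}
\begin{assumption}\label{a3}
A query of client $i$ at $z$ returns one number $\widetilde f_i(z)$. Given $z$ and the past, it has mean $f_i(z)$ and variance at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

Simultaneous operations are listed in a fixed order, and fresh random choices are independent of the past.

These assumptions cover the model of~\cite{spade} when its query-moment bound $M_2$ holds at every point, as it does for the bounded losses considered there. Querying a uniformly drawn component gives Assumption~\ref{a3} with $\sigma^2=M_2$. Moreover, $|f_i|\le\sqrt{M_2}$ and $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$, so Assumption~\ref{a1} holds with $\Delta=2\sqrt{M_2}$. Here $T$ counts queries, and each local update of~\cite{spade} uses at least one.

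A \emph{protocol} runs for finitely many steps. Its transcript consists of a public random seed and all messages. The step number and the transcript determine which client acts and whether it queries or sends. No client is assigned more than $T$ queries. The query point or message is a randomized function of the transcript and that client's own history. A designated client computes the output $\widehat x$ in the same way. Thus the query schedule is public and may be adaptive, while query points and answers need not be disclosed. SPADE-DFL has this form.

A \emph{response rule} is any randomized rule for answering a client's queries, possibly using its earlier queries and the transcript. Different clients' rules use independent randomness. A protocol is \emph{$(\epsilon,\delta)$-private} if the transcript laws satisfy $\PP(E)\le e^\epsilon\PP'(E)+\delta$ for all events $E$ whenever one client's rule is replaced by another. It is \emph{$\rho$-zCDP} if their R\'enyi divergence of each order $\alpha>1$ is at most $\alpha\rho$~\cite{bun}. As in~\cite[Theorem~1]{spade}, privacy must hold without Assumptions~\ref{a1} and~\ref{a3}.

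\subsection{Single-Point Estimation and Scalar Reports}
For $\mu>0$, let $F_\mu(x)$ be the average of $F$ over the ball of radius $\mu$ about $x$, and put
\[
D_i(x,u)=\frac{f_i(x+\mu u)-f_i(x-\mu u)}{2\mu}.
\]
For a uniform client $i$ and an independent uniform unit vector $u$, the smoothing identity~\cite{flaxman} and smoothness give
\begin{equation}
\E[d\,uD_i(x,u)]=\nabla F_\mu(x),\quad
\|\nabla F_\mu-\nabla F\|\le L\mu.
\label{eq:smooth}
\end{equation}

A \emph{report} draws $(i,u)$ from the public seed. An \emph{anchor report} at $x$ has signal $S=D_i(x,u)$, target $\nabla F_\mu(x)$ and scale $b=\sqrt{2L\Delta}$. A \emph{difference report} at $(x,x')$ has signal $S=D_i(x,u)-D_i(x',u)$, target $\nabla F_\mu(x)-\nabla F_\mu(x')$ and scale $b=L\|x-x'\|$.

Let $r\le T/4$ be an integer quota of reports per client, and set $\tau=\lfloor T/(4r)\rfloor$. Client $i$ forms $\widehat S$ by replacing each function value in $S$ with the mean of $\tau$ queries. It releases
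\begin{equation}
Y=\clip_R(\widehat S)+\mathcal N(0,2rR^2/\rho),
\label{eq:report}
\end{equation}
where $\clip_R$ projects onto $[-R,R]$. The value $\rho=\infty$ means no release noise.

\begin{lemma}[Report moments]\label{lem:report}
Under Assumptions~\ref{a1} and~\ref{a3}, conditionally on the past, the mean of $d\,uY$ is within
\[
Cb\,e^{-cdR^2/b^2}+\frac{\sqrt d\,\sigma^2}{2\mu^2\tau R}
\]
of its target, the first term being zero if $b=0$. Its second moment is at most
\[
Cdb^2+\frac{d^2\sigma^2}{\mu^2\tau}+\frac{2d^2rR^2}{\rho}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:report}.\end{IEEEproof}

\subsection{TRACE-DFL}
For a tolerance $0<\gamma\le L\Delta$, define
\[
\kappa=\frac{L\Delta}{\gamma},\qquad
\omega=\frac{dL^2\sigma^2}{T\gamma^2},\qquad
\mu=\frac{\sqrt\gamma}{8L}.
\]
Let $H\ge1$ be the least integer with $4^H\ge2\kappa$. The method has $K=64\cdot4^H$ stages. The \emph{level} $j(k)$ of stage $k$ is the largest $j\le H$ such that $2^j$ divides $k$. A stage of level $j<H$ has \emph{parent} $k'=k-2^j$.

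Put $a_j=2^{-\min\{j,H-j\}/8}/100$, so that $\sum_{j=0}^Ha_j\le1/4$. A stage of level $j$, whose reports have scale $b_k$, uses
\begin{align}
R_k&=\frac{C_1}{\sqrt d}\Bigl(b_k\sqrt H+\frac{r\omega\sqrt\gamma}{a_j}\Bigr),\label{eq:R}\\
n_j&=\Bigl\lceil\frac{C_2d}{a_j^2}\Bigl[4^j+r\omega+\frac r\rho\Bigl(4^jH+\frac{r^2\omega^2}{a_j^2}\Bigr)\Bigr]\Bigr\rceil.\label{eq:n}
\end{align}
The universal constants $C_1,C_2$ are fixed in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{TRACE-DFL}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE Request $n_{j(k)}$ reports with radius $R_k$: anchor reports at $x_k$ if $j(k)=H$, and difference reports at $(x_k,x_{k'})$ otherwise.
\STATE Each selected client releases \eqref{eq:report}. A client that has already made $r$ reports returns $Y=0$ without querying.
\STATE Aggregate the mean $v_k$ of the vectors $d\,uY$ along a breadth-first spanning tree, and broadcast it.
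\STATE Set $g_k=v_k$ if $j(k)=H$, and $g_k=g_{k'}+v_k$ otherwise.
\STATE Every client sets $x_{k+1}=x_k-g_k/(2L)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A small quota lets each client average many queries before clipping. The parent structure in Algorithm~\ref{alg} limits the accumulation of query noise and clipping bias, since each $g_k$ contains at most one increment per level.

\section{Theoretical Analysis}
We first establish privacy and control the gradient error. Descent then gives the upper bound, which we compare with a lower bound for general protocols.

\subsection{Transcript Privacy}
\begin{theorem}[Transcript privacy]\label{thm:privacy}
For finite $\rho$, Algorithm~\ref{alg} is $\rho$-zCDP, even if every individual report is published. It is therefore $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private for all $\delta\in(0,1)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:report}.\end{IEEEproof}

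\subsection{Finite-Horizon Stationarity and Consensus}
All clients hold the same model throughout a stage. The disagreement is zero, and the criterion of~\cite{spade} becomes
\[
\mathcal S_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(x_k)\|^2.
\]
This equals $\E\|\nabla F(\widehat x)\|^2$ for a uniformly selected iterate $\widehat x$. Write $\mathcal M_K=K^{-1}\sum_k\E\|g_k\|^2$. The \emph{uncapped run} is Algorithm~\ref{alg} with the same parameters but with every request served.

\begin{lemma}[Accumulated gradient error]\label{lem:error}
Under Assumptions~\ref{a1}--\ref{a3}, the uncapped run satisfies $\mathcal M_K<\infty$ and
\[
\frac1K\sum_{k=0}^{K-1}\E\|g_k-\nabla F_\mu(x_k)\|^2\le\frac\gamma8+\frac{\mathcal M_K}{64}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{theorem}[Stationarity and consensus]\label{thm:upper}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, $\rho\in(0,\infty]$, and $\log_2(4N\kappa)\le r\le T/4$. If
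\begin{equation}
N\ge Cd\kappa\Bigl[\frac{\sqrt\kappa}r+\omega+\frac{\sqrt\kappa\log(2\kappa)+r^2\omega^2}{\rho}\Bigr],
\label{eq:clients}
\end{equation}
then Algorithm~\ref{alg} attains $\mathcal S_K\le\gamma$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

Different quotas give the private and nonprivate rates. When the required tolerance exceeds $L\Delta$, the clients simply keep $x_0$.

\begin{corollary}[Explicit rates]\label{cor:rates}
Under Assumptions~\ref{a1}--\ref{a3}, let $T\ge C\log N$.
\begin{enumerate}
\item[(i)] For $\rho\le1$, the quota $r=\lceil2\log_2(2N)\rceil$ and a suitable $\gamma$ give
\begin{multline*}
\mathcal S_K\le CL\Bigl(\frac{d^3\Delta\sigma^4\log^2N}{N\rho T^2}\Bigr)^{1/5}\\
+CL\Delta\Bigl(\frac{d\log^2N}{N\rho}\Bigr)^{2/3}.
\end{multline*}
\item[(ii)] For $\rho=\infty$, the quota $r=\lfloor T/4\rfloor$ and a suitable $\gamma$ give
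\[
\mathcal S_K\le CL\Bigl(\frac{d^2\Delta\sigma^2}{NT}\Bigr)^{1/3}+CL\Delta\Bigl(\frac d{NT}\Bigr)^{2/3}.
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{remark}
In the notation of \eqref{eq:spade}, a constant clipping radius $R$ and uniform release noise give $\overline{\mathcal E}_{\rm dp}=2dKR^2/\rho$. The first and last terms then sum to at least $\frac R{\tau\eta\mu}\sqrt{d/(N\rho)}$. If $R$ is at least of order $\tau\eta\mu$, the local increment produced by a unit gradient, then \eqref{eq:spade} is at least of order $B=T^{-1/3}+(N\rho)^{-1/2}$. For fixed $d,L,\Delta,\sigma$ and $B\le1$, Corollary~\ref{cor:rates}(i) gives $\widetilde{\mathcal O}(B^{4/3})$.
\end{remark}

\subsection{A Lower Bound for Interactive Protocols}
Let $l_1=l_2=1$ and $l_{j+1}=l_j+l_{j-1}$. Fix integers $J\ge2$, $q\ge1$ and a threshold $0<\nu\le1/8$, and put $m=l_{J+1}$.

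Consider a family of functions $\Phi$ indexed by directions $e_1,\dots,e_m\in\R^q$, each a unit vector or zero. It is equipped with at most $2J$ maps $\psi_j$ into the unit ball of $\R^q$, which do not depend on the directions. A point $y$ \emph{detects} $e_t$ if $|\langle e_t,\psi_j(y)\rangle|>\nu$ for some $j$. Let $\prog(y)$ be the largest detected index, or zero if there is none. Write $\Phi^t$ for the function with all directions after $e_t$ set to zero. We call the family a \emph{chain} if, for every $y$,
\begin{equation}
\begin{gathered}
\Phi^t(y)=\Phi(y)\quad\text{for all }t>\prog(y),\\
|\Phi(y)-\Phi^{\prog(y)}(y)|\le4\nu.
\end{gathered}
\label{eq:chain}
\end{equation}

\begin{lemma}[A long chain in few dimensions]\label{lem:chain}
There is a chain $G$ on $\R^{Jq}$ with the following properties for unit directions and a universal $C_0$.
\begin{enumerate}
\item[(i)] $G$ is $C_0$-smooth, $\|\nabla G\|\le C_0\sqrt m$, and both $|G(0)|$ and $G(0)-\inf G$ are at most $C_0m$.
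\item[(ii)] $\langle y,\nabla G(y)\rangle\ge-C_0\sqrt m\,\|\nabla G(y)\|$ for all $y$.
\item[(iii)] $\|\nabla G(y)\|\ge1/24$ whenever $\prog(y)<m$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A bounded chain]\label{lem:bounded}
With $P=Jq$, there is a chain $\widehat G$ on $\R^{P^2}$ that, for unit directions, is $CP$-smooth, satisfies $|\widehat G|\le CP^2m$, and has $\|\nabla\widehat G(y)\|\ge1/(200P^2)$ whenever $\prog(y)<m$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:chain} for both lemmas.\end{IEEEproof}

For a chain, put $Q(y)=\Phi^{\prog(y)}(y)$ and $\theta(y)=(\Phi(y)-Q(y))/(4\nu)\in[-1,1]$. The \emph{outlier oracle} returns $Q(y)$ with probability $1-p$. Otherwise it returns $Q(y)\pm4\nu/p$, with a sign of mean $\theta(y)$. It uses fresh randomness at every query, and its answer has mean $\Phi(y)$ and variance at most $16\nu^2/p$. Only outliers carry the small signal from the next undetected direction.

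From now on, let $N_\epsilon=N\epsilon^2$ and $\ell=\lceil\log(2N^5)\rceil$, and assume
\begin{equation}
N\ge C,\quad \epsilon\le1,\quad 1\le T\le N_\epsilon^2,\quad \delta\le N^{-11}.
\label{eq:regime}
\end{equation}

\begin{lemma}[Private progress along a chain]\label{lem:progress}
Let all clients use the outlier oracle of one chain, whose directions are independent and uniform on $\{\pm q^{-1/2}\}^q$. Suppose \eqref{eq:regime} holds, $m\le N^2$, $q\nu^2\ge28\ell$, and
\begin{equation}
pT\le1/216,\qquad 54^2N_\epsilon(pT)^2\le m.
\label{eq:rare}
\end{equation}
Then every $(\epsilon,\delta)$-private protocol has $\PP(\prog(\widehat x)=m)\le1/2$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{theorem}[Unavoidable error]\label{thm:lower}
Under \eqref{eq:regime}, fix any $(\epsilon,\delta)$-private protocol. In each case below, there is an instance with identical losses that satisfies Assumptions~\ref{a1} and~\ref{a3} with $L=\Delta=\sigma=1$ and has the stated error.
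\begin{enumerate}
\item[(i)] If $d\ge C\log^2N$, then
\[
\E\|\nabla F(\widehat x)\|^2\ge c\min\Bigl\{1,\Bigl(\frac{d^2}{N_\epsilon T^2\log^4N}\Bigr)^{1/5}\Bigr\}.
\]
\item[(ii)] If $d\ge C\log^4N$, the instance also satisfies $\E|\widetilde f_i(z)|^2\le1$ at every $z$, and
\[
\E\|\nabla F(\widehat x)\|^2\ge c\,(N_\epsilon T^2)^{-1/5}\log^{-14}N.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $N\ge C$, $\epsilon\le1$, $\delta=N^{-11}$ and $C\log N\le T\le N_\epsilon^{7/6}$. Let $d\ge C\log^4N$ be polylogarithmic in $N$. Over $1$-smooth losses with unbiased queries of second moment at most one, the minimax value of $\E\|\nabla F(\widehat x)\|^2$ among $(\epsilon,\delta)$-private protocols is
\[
\widetilde\Theta\bigl((N\epsilon^2T^2)^{-1/5}\bigr).
\]
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

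\subsection{Communication and Query Complexity}
Each client makes at most $4r\tau\le T$ queries. A stage takes at most $2D$ rounds and sends one $d$-dimensional vector in each direction along every tree edge. Since $K<512\kappa$, the method uses $\mathcal O(DL\Delta/\gamma)$ rounds. In Corollary~\ref{cor:rates}(ii), this is
\[
\mathcal O\Bigl(D\Bigl(\frac{NT\Delta^2}{d^2\sigma^2}\Bigr)^{1/3}\Bigr),
\]
which is $\mathcal O(T^{1/3})$ for a fixed problem and graph. A client stores $\mathcal O(H)$ models and gradient estimates. Unlike SPADE-DFL, the method uses a spanning tree and a public seed.

\section{Conclusion}
TRACE-DFL replaces the implicit private bound \eqref{eq:spade} by an explicit rate in the number of clients, the query budget and the privacy budget. Its query-dependent term $(N\epsilon^2T^2)^{-1/5}$ is optimal up to logarithms in polylogarithmic dimension, already under a uniform query-moment bound.

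Three questions are not settled here. The dimension factor in that term lies between $d^{2/5}$ and $d^{3/5}$. The lower bound does not cover constant dimension. Finally, for $T>(N\epsilon^2)^{7/6}$ the upper bound reaches the exact-gradient rate $(N\epsilon^2)^{-2/3}$, for which we do not prove a matching lower bound.

\appendices
\section{Report Bounds and Transcript Privacy}\label{app:report}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:report}]
We have $\nabla_uD_i(x,u)=\frac12[\nabla f_i(x+\mu u)+\nabla f_i(x-\mu u)]$. Hence, for each $i$ and either report type, $S$ is odd and $b$-Lipschitz in $u$. A mean-zero $b$-Lipschitz function on the unit sphere satisfies $\PP(|S|>s)\le2e^{-cds^2/b^2}$~\cite[Theorem~5.1.4]{vershynin}. Integration gives
\[
\E S^2\le\frac{Cb^2}d,\qquad
\E(|S|-R/2)_+^2\le\frac{Cb^2}de^{-cdR^2/b^2}.
\]
Given the past and $(i,u)$, the error $\zeta=\widehat S-S$ is a sum of at most $4\tau$ martingale differences, each of variance at most $\sigma^2/(2\mu\tau)^2$. It is therefore centered with variance at most $\sigma^2/(\mu^2\tau)$.

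Let $h(i,u)$ be the conditional mean of $\clip_R(\widehat S)-S$. Since $(|\zeta|-R/2)_+\le\zeta^2/(2R)$,
\[
|h(i,u)|\le(|S|-R/2)_++\frac{\sigma^2}{2\mu^2\tau R}.
\]
By \eqref{eq:smooth}, the bias is $d\,\E[uh]$. For a unit vector $v$, we have $\E\langle v,u\rangle^2=1/d$. Cauchy--Schwarz thus gives $\|d\,\E[uh]\|\le\sqrt d\,(\E h^2)^{1/2}$, which proves the first claim. The second follows from $\E Y^2\le\E S^2+\E\zeta^2+2rR^2/\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:privacy}]
We use the mixture argument of~\cite{spade}. Fix the public seed, which fixes the positions of the at most $r$ served reports of client $i$. Given the earlier reports, the radius $R$ is fixed. Under either response rule, the next report of this client is a mixture of Gaussians with variance $2rR^2/\rho$ and means in $[-R,R]$. By joint quasi-convexity, the R\'enyi divergence of order $\alpha$ between two such mixtures is at most
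\[
\frac{\alpha(2R)^2}{2(2rR^2/\rho)}=\frac{\alpha\rho}r.
\]
The conditional laws of the other reports are unchanged. Adaptive composition gives divergence at most $\alpha\rho$, and all messages are functions of the seed and the reports. The last claim is~\cite[Proposition~1.3]{bun}.
\end{IEEEproof}

\section{Descent and Convergence Bounds}\label{app:upper}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:error}]
Consider a stage $k$ of level $j$, condition on its past, and put
\[
\vartheta_k^2=a_j^2(\gamma+4^{-j}b_k^2).
\]
Then $b_k\le2^j\vartheta_k/a_j$ and $\sqrt\gamma\le\vartheta_k/a_j$. Also, $\tau\ge T/(8r)$ gives $\sigma^2/(\mu^2\tau)\le512r\omega\gamma/d$. By Lemma~\ref{lem:report} and \eqref{eq:R}, each report has conditional bias at most
\[
\Bigl(C\frac{2^j}{a_j}e^{-cC_1^2H}+\frac{256}{C_1}\Bigr)\vartheta_k.
\]
Since $2^j/a_j\le100\cdot4^H$ and $H\ge1$, a large universal $C_1$ makes this at most $\vartheta_k/2$. Its conditional second moment is at most
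\[
\frac{Cd\vartheta_k^2}{a_j^2}\Bigl[4^j+r\omega+\frac r\rho\Bigl(4^jH+\frac{r^2\omega^2}{a_j^2}\Bigr)\Bigr]\le\frac{n_j\vartheta_k^2}4
\]
for a large universal $C_2$.

Let $w_k$ be $v_k$ minus its target. It is an average of biases plus an average of $n_j$ martingale differences. Each average has conditional $L^2$ norm at most $\vartheta_k/2$. Hence $\E\|w_k\|^2\le\E\vartheta_k^2$. Induction on $k$ also shows that all second moments are finite.

Let $\mathcal A(k)$ contain $k$ and its successive parents. These stages have distinct levels, and their targets telescope, so
\[
g_k-\nabla F_\mu(x_k)=\sum_{h\in\mathcal A(k)}w_h.
\]
A stage $h$ belongs to $\mathcal A(k)$ exactly when $h\le k<h+2^{j(h)}$. Cauchy--Schwarz with the weights $a_j$ gives
\begin{multline}
\sum_k\E\|g_k-\nabla F_\mu(x_k)\|^2\\
\le\frac14\sum_{j=0}^Ha_j\sum_{h:\,j(h)=j}\bigl(2^j\gamma+2^{-j}\E b_h^2\bigr).
\label{eq:levels}
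\end{multline}
There are at most $K/2^j$ stages of level $j$. At level $H$, we have $b_h^2=2L\Delta\le4^H\gamma$. At a level $j<H$,
\[
b_h^2=L^2\|x_h-x_{h-2^j}\|^2\le\frac{2^j}4\sum_{k=h-2^j}^{h-1}\|g_k\|^2,
\]
and these index intervals are disjoint. Each inner sum in \eqref{eq:levels} is therefore at most $K(2\gamma+\mathcal M_K/4)$. Using $\sum_ja_j\le1/4$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
First consider the uncapped run. Smoothness gives
\begin{multline*}
4L[F(x_{k+1})-F(x_k)]\\
\le-\|\nabla F(x_k)\|^2-\tfrac12\|g_k\|^2+\|g_k-\nabla F(x_k)\|^2.
\end{multline*}
Average this inequality and apply \eqref{eq:smooth} and Lemma~\ref{lem:error}:
\[
\mathcal S_K+\frac{\mathcal M_K}2\le\frac{4L\Delta}K+2L^2\mu^2+\frac\gamma4+\frac{\mathcal M_K}{32}.
\]
Each of the first two terms on the right is at most $\gamma/32$. The uncapped run thus has $\mathcal S_K\le5\gamma/16$.

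The weights satisfy $\sum_j2^ja_j^{-2}\le C2^H$ and $\sum_j2^{-j}a_j^{-4}\le C$. The total number $n$ of requests is deterministic, and
\begin{align*}
n&\le K\sum_j2^{-j}n_j\\
&\le Cd\kappa\Bigl[\sqrt\kappa+r\omega+\frac r\rho\bigl(\sqrt\kappa\log(2\kappa)+r^2\omega^2\bigr)\Bigr].
\end{align*}
Condition \eqref{eq:clients} makes this at most $Nr/(2e)$. A given client then receives $r$ or more requests with probability at most $(en/(Nr))^r\le2^{-r}$. The actual and uncapped runs therefore coincide except with probability $N2^{-r}\le1/(4\kappa)$. Since $\|\nabla F\|^2\le2L\Delta$ everywhere, the exceptional event adds at most $\gamma/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rates}]
Take $\gamma$ to be half the stated bound, with a sufficiently large constant. If $\gamma>L\Delta$, the point $x_0$ suffices. Otherwise apply Theorem~\ref{thm:upper}.

In (i), we have $\kappa\le N$, so the quota is admissible. Since $\omega\le1+\omega^2$ and $\rho\le1$, condition \eqref{eq:clients} follows from $N\rho\ge Cd(\kappa^{3/2}+\kappa\omega^2)\log^2N$. This holds because
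\[
d\kappa\omega^2=\frac{d^3L^5\Delta\sigma^4}{T^2\gamma^5}.
\]
In (ii), we have $\kappa\le NT$, and $T\ge C\log N$ gives $\lfloor T/4\rfloor\ge\log_2(4N^2T)$. Condition \eqref{eq:clients} follows from $NT\ge C(d\kappa^{3/2}+d^2L^3\Delta\sigma^2/\gamma^3)$, which holds for this $\gamma$.
\end{IEEEproof}

\section{Construction of the Hard Functions}\label{app:chain}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
Let $\varphi=(1+\sqrt5)/2$ and $s_j=\varphi^{j/2}$. Split $y$ into blocks $y_1,\dots,y_J\in\R^q$, and set
\[
\xi_j=\frac{y_j}{s_j},\quad
\psi_j=\frac{\xi_j}{\sqrt{1+\|\xi_j\|^2}},\quad
z_{j,t}=\langle e_t,\psi_j\rangle.
\]
Fix smooth nondecreasing functions $\chi,\beta:\R\to[0,1]$. Require $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Require $\beta=0$ on $(-\infty,1/8]$ and $\beta'\ge1$ on $[1/4,1/2]$. Put $W_{-1}=W_0=0$ and $W_j=W_{j-1}+W_{j-2}+4s_j$. The bounds $\varphi^{j-2}\le l_j\le\varphi^{j-1}$ give
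\[
W_j=4\sum_{i=1}^jl_{j-i+1}s_i\le Cs_j^2,\qquad \sum_{j=1}^{J+1}s_j^2\le Cm.
\]

\emph{Definition.} For fixed $y$, run the following random scan with a counter that starts at $t=0$. Visit the blocks in the order $j=J,\dots,1$. The \emph{goal} of block $j$ is $t'=t+l_j$. Collect the reward $s_j\beta(z_{j,t'})$, and then accept the block with probability $\chi(z_{j,t'})$. On acceptance, collect $W_j$ and set $t=t'$. The scan ends in one of two ways.
\begin{itemize}
\item If blocks $j+1$ and $j$ are both accepted, it stops at once. The final reward is $s_{j+2}(1+z_{j+2,t})$ if $j+2\le J$. If $j=J-1$, then $t=m$ and there is no final reward.
\item Otherwise it finishes block $1$. The final reward is $s_2(1+z_{2,t})$ if that block was accepted, and $s_1(1+z_{1,t+1})$ if it was rejected.
\end{itemize}
By induction, just before block $j$ we have $t+l_j\le m$ if block $j+1$ was accepted, and $t+l_{j+1}\le m$ otherwise. All goals thus lie in $\{1,\dots,m\}$. The identities $l_{j+2}=l_{j+1}+l_j$ and $l_2=l_1$ show that \emph{every final reward involves a rejected block and that block's own goal}.

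Let $V(y)$ be the expected total reward. Choose a smooth convex $\Omega$ with $\Omega=0$ on $[0,2]$ and $\Omega'=1$ on $[3,\infty)$. With a universal $C_3$ fixed below, define
\[
G(y)=\sum_{j=1}^J\Bigl[\frac{s_j}{12}\sqrt{1+\|\xi_j\|^2}+C_3s_j^2\Omega(\|\xi_j\|)\Bigr]-V(y).
\]

\emph{Monotonicity.} Consider the total reward collected from block $j$ onward, including the final reward. Let $A_j$ be its supremum when block $j+1$ was not accepted, and $B_j$ its supremum when that block was accepted. We claim
\[
A_j\le W_{j+1},\qquad B_j\le s_j+W_j+2s_{j+2}.
\]
For $j=0$, only the final reward remains, so $A_0\le2s_1$ and $B_0\le2s_2$. The induction step follows from
\begin{align*}
A_j&\le s_j+\max\{A_{j-1},W_j+B_{j-1}\},\\
B_j&\le s_j+\max\{A_{j-1},W_j+2s_{j+2}\}.
\end{align*}
All rewards are nonnegative. Hence $0\le V\le W_{J+1}\le Cm$. Moreover, accepting block $j$ yields at least $W_j$ in further reward, while rejecting it yields at most $W_j$.

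\emph{Proof of (i) and (ii).} Let $V_j$ be the expected reward collected at block $j$, counting the final reward if the scan ends there. It is a sum over decision patterns for blocks $J,\dots,j$, and it depends only on those blocks. For each pattern, the reward and its first two $\xi$-derivatives are bounded by $Cs_j^2$. The probability of the pattern has one factor per block. That factor depends only on this block and has first and second $\xi$-derivatives bounded by $C$.

If the factors of one or two specified blocks are deleted, the remaining products sum to at most four. Indeed, replacing each deleted factor by $1/2$ describes another random scan. The product rule therefore gives
\[
\|\nabla_{\xi_i}V_j\|\le Cs_j^2,\qquad
\|\nabla_{\xi_i}\nabla_{\xi_{i'}}V_j\|\le Cs_j^2.
\]
Summing over $j\le i$ and $j\le\min\{i,i'\}$, respectively, and rescaling gives
\[
\|\nabla_{y_i}V\|\le C_3s_i,\qquad
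\|\nabla_{y_i}\nabla_{y_{i'}}V\|\le C\varphi^{-|i-i'|/2}.
\]
This fixes $C_3$. The Hessian of $V$ has bounded block row sums and hence bounded operator norm. The explicit sum in $G$ has a bounded block diagonal Hessian and block gradients at most $Cs_j$, and it is minimized at zero. This proves (i).

If $\|\xi_j\|\ge3$, the $\Omega$ term makes $\langle y_j,\nabla_{y_j}G\rangle\ge0$. Otherwise this inner product is at least $-3s_j\|\nabla_{y_j}G\|$. Cauchy--Schwarz proves (ii).

\emph{Chain property.} Let $t=\prog(y)$. Both $\chi$ and $\beta$ vanish at $z_{j,t'}$ for all $t'>t$, so the counter never exceeds $t$. If $t<m$, the later directions enter $V(y)$ only through the final reward $s_1(1+z_{1,t+1})$, whose probability does not depend on them. Therefore $G^{t'}(y)=G(y)$ for $t'>t$, and
\begin{equation}
|G(y)-G^t(y)|\le s_1\nu\le2\nu.
\label{eq:twonu}
\end{equation}
The case $t=m$ is immediate.

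\emph{Proof of (iii).} Suppose $\prog(y)<m$. If the scan meets an acceptance probability in $(0,1)$, let $j$ be the first such block. Otherwise the scan is deterministic. It cannot accept both $J$ and $J-1$, since that would detect $e_m$. In this second case, let $j$ be the rejected block in the final reward.

In both cases, the decisions before block $j$ are deterministic, so its goal $t'$ is fixed. Also, $z=z_{j,t'}<1/2$. With the other blocks held fixed, $V$ depends on $y_j$ only through $z$:
\[
V=\text{const}+s_j\beta(z)+\chi(z)V_{\rm acc}+(1-\chi(z))V_{\rm rej}(z).
\]
Here $V_{\rm acc}$ is constant and $V_{\rm acc}\ge V_{\rm rej}$ by monotonicity. The function $V_{\rm rej}$ is affine with nonnegative slope. In the first case, $\beta'(z)\ge1$. In the second, $\chi(z)=0$ and the slope is $s_j$. Thus $\partial V/\partial z\ge s_j$ in both cases.

Write $e=e_{t'}$ and $\psi=\psi_j$. The Jacobian of $\psi$ in $\xi_j$ is $(I-\psi\psi^\top)/\sqrt{1+\|\xi_j\|^2}$, so
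\[
g:=\nabla_{y_j}G=b\psi-a(e-z\psi),
\]
where $a\ge(1+\|\xi_j\|^2)^{-1/2}$ and $b\ge1/12$. Moreover, $b=1/12$ if $\|\xi_j\|\le2$. There are three cases.
\begin{itemize}
\item If $\|\xi_j\|\le2$, then $z^2\le4/5$ and $\langle e,g\rangle\le1/24-5^{-3/2}\le-1/24$.
\item If $\|\xi_j\|>2$ and $z\le0$, then $\langle\psi,g\rangle=b\|\psi\|^2-az(1-\|\psi\|^2)\ge1/15$.
\item If $\|\xi_j\|>2$ and $0<z<1/2$, the part of $g$ orthogonal to $e$ has norm $(b+az)\sqrt{\|\psi\|^2-z^2}\ge1/24$.
\end{itemize}
Each case gives $\|g\|\ge1/24$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bounded}]
Fix smooth functions $h,U$ of period $12$. Let $h(v)=v$ on $[-2,2]$, $h=0$ on $[3,9]$, and $|h|\le3$. Let $U$ be even with $U(v+6)=-U(v)$, $U'=0$ on $[0,1]$, $U'\ge0$ on $[1,2]$, and $U'=1$ on $[2,3]$. Take $\lambda=C\sqrt m$ with
\[
\lambda>2C_0\sqrt m,\qquad \lambda\ge1+\|h'\|_\infty C_0\sqrt m.
\]
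For $x\in\R^{P\times P}$, put $v=x/\lambda$ and
\begin{gather*}
y^+_a=\lambda\sum_bh(v_{ab}),\qquad y^-_b=\lambda\sum_ah(v_{ab}-6),\\
\widehat G(x)=\lambda^2\sum_{a,b}U(v_{ab})+G(y^+)-G(y^-).
\end{gather*}
Use the $2J$ detection maps $\psi_j(y^\pm)$. Then $\prog(x)=\max\{\prog(y^+),\prog(y^-)\}$, and the chain property of $G$ with \eqref{eq:twonu} gives \eqref{eq:chain}.

Since $\|y^\pm\|\le3\lambda P^{3/2}$, Lemma~\ref{lem:chain}(i) gives $|\widehat G|\le CP^2m$. The Jacobians of $y^\pm$ have norm at most $C\sqrt P$. The Hessian terms containing $h''$ are diagonal with entries at most $C\|\nabla G\|/\lambda\le C$. Hence $\widehat G$ is $CP$-smooth.

Call an entry of $v$ \emph{low} if it lies in $[-3,3]$ modulo $12$, and \emph{high} otherwise. Either every row has a low entry, or some row is entirely high and so every column has a high entry. Transposing $v$ and subtracting $6$ from each entry exchanges $y^+$ with $y^-$ and changes the sign of $\widehat G$. We may therefore assume that every row has a low entry, and that low entries are represented in $[-3,3]$.

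Let $\prog(x)<m$ and $g=\nabla G(y^+)$, so $\|g\|\ge1/24$. Suppose $\|\nabla\widehat G(x)\|<\eta:=1/(200P^2)$. At a low entry,
\[
\partial_{ab}\widehat G=\lambda U'(v_{ab})+h'(v_{ab})g_a.
\]
The choice of $\lambda$ excludes $2\le|v_{ab}|\le3$. Thus $|v_{ab}|<2$ and $|\lambda U'(v_{ab})+g_a|<\eta$.

If $|g_a|\ge\eta$, every low entry of row $a$ has absolute value above one and sign opposite to $g_a$. High entries contribute nothing to $y^+$, so $y_a^+g_a\le-\lambda|g_a|$. If $|g_a|<\eta$, then $y_a^+g_a\le2P\lambda\eta\le-\lambda|g_a|+3P\lambda\eta$. Summing over the rows gives
\[
\langle y^+,g\rangle\le-\lambda\bigl(\|g\|-3/200\bigr)\le-\lambda\|g\|/2,
\]
which contradicts Lemma~\ref{lem:chain}(ii).
\end{IEEEproof}

\section{Information Bounds and the Minimax Rate}\label{app:lower}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:progress}]
Number all queries in order, and count the output as a last, unanswered query. Put $M=2N^5\le e^\ell$. Each of $m(NT+1)$, $N(T+1)$ and $J$ is at most $M$.

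\emph{Step 1: Reduction to a short window.}
Let $S_t$ be the number of the first query with $\prog\ge t$, and let $S_0=1$. Set $w=\lfloor NT/m\rfloor$. If $\prog(\widehat x)=m$, then $S_m-S_0\le NT$. One of the at most $M$ events
\[
E_{t,s}=\{S_{t-1}=s,\ S_t\le s+w\},
\]
with $1\le t\le m$ and $1\le s\le NT+1$, must then occur.

Fix $(t,s)$, and call the queries numbered $s,\dots,s+w-1$ the \emph{window}. Let $Q'$ be the function $Q$ of the truncated instance in which $e_t,\dots,e_m$ are zero. We define three response rules. Outside the window, each uses the outlier oracle of the truncated instance. Inside it, they act as follows.
\begin{itemize}
\item $\roff$ returns $Q'(y)$.
\item $\ron$ returns $Q'(y)$, except that with probability $p$ it adds $\pm4\nu/p$ with a sign of mean $\theta(y)$.
\item $\rfair$ acts as $\ron$, but with a fair sign.
\end{itemize}
These are response rules because the transcript determines the query numbers. Neither $\roff$ nor $\rfair$ depends on $e_t,\dots,e_m$.

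By \eqref{eq:chain}, the true and truncated oracles agree where $\prog\le t-2$, and $Q'=Q$ where $\prog\le t-1$. Couple the true run with the run in which every client uses $\ron$. On $E_{t,s}$, they agree through the choice of query $S_t$. Let $\mathcal D_i$ be the event that a query of client $i$ detects one of $e_t,\dots,e_m$. For fixed directions,
\begin{equation}
\PP(E_{t,s})\le\PP_{\ron}\Bigl(\bigcup_i\mathcal D_i\Bigr).
\label{eq:couple}
\end{equation}

\emph{Step 2: Transcript likelihoods.}
Keep the directions fixed. Given the public seed, the density of a transcript $\pi$ factors as $\prod_iq_i(\pi;\mathsf O_i)$. Here $q_i$ is the likelihood of client $i$'s messages under its rule $\mathsf O_i$ when it receives the other messages of $\pi$. Only finitely many rules are compared, so common dominating message kernels exist. Each factor is affine under mixtures of rules. Given $\pi$, the law of a client's private history does not depend on the other clients' rules. We omit $\pi$ from the notation.

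Draw in advance the $T$ outlier coins for a client's successive window queries. Let $\mathsf A_h$ be $\ron$ conditioned on the first success occurring at coin $h$. As mixtures,
\[
\ron=(1-p)^T\,\roff+\sum_{h=1}^Tp(1-p)^{h-1}\mathsf A_h.
\]
Since $(1-p)^T\ge1/2$, the combination $\rext=2\,\ron-\roff$ has nonnegative weights and is also a response rule.

Let $T_i$ be the number of answered window queries of client $i$. It is determined by $\pi$, with $T_i\le T$ and $\sum_iT_i\le w$. If $h>T_i$, then $q_i(\mathsf A_h)=q_i(\roff)$.

For $\mathsf O\in\{\roff,\mathsf A_1,\dots,\mathsf A_T\}$, apply privacy to the replacement of client $i$'s rule $\ron$ by $\mathsf O$. For $B=\{q_i(\ron)>e^{2\epsilon}q_i(\mathsf O)\}$ and $B'=\{q_i(\mathsf O)>e^{2\epsilon}q_i(\ron)\}$, this gives
\begin{align*}
\PP_{\ron}(B)&\le e^{-\epsilon}\PP_{\ron}(B)+\delta,\\
e^{2\epsilon}\PP_{\ron}(B')&\le e^\epsilon\PP_{\ron}(B')+\delta.
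\end{align*}
Hence $\PP_{\ron}(B\cup B')\le3\delta/\epsilon$. Let $\mathcal T$ be the set of transcripts that avoid all these events and have every $q_i(\ron)>0$. Then $\PP_{\ron}(\mathcal T^c)\le3M\delta/\epsilon$.

On $\mathcal T$, we have $|q_i(\mathsf A_h)/q_i(\roff)-1|\le e^{4\epsilon}-1\le54\epsilon$. Put $Z_i=q_i(\ron)/q_i(\roff)-1$. The mixture identity and \eqref{eq:rare} give
\[
|Z_i|\le54\epsilon pT_i\le\tfrac14,\qquad
\sum_iZ_i^2\le54^2\epsilon^2p^2Tw\le1.
\]
For $|Z|\le1/4$, we have $(1+Z)^2\le(1+2Z)e^{2Z^2}$. Therefore, on $\mathcal T$,
\begin{equation}
q_i(\ron)\le e^{Z_i^2}\sqrt{q_i(\roff)\,q_i(\rext)}.
\label{eq:geometric}
\end{equation}

\emph{Step 3: Change of measure.}
Fix a client $i$. It receives more than $\ell$ window outliers with probability at most $(pT)^\ell\le216^{-\ell}$. On runs with at most $\ell$ such outliers, the likelihood ratio of its rule $\ron$ to $\rfair$ is at most $2^\ell$.

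Let $u(\pi)\in[0,1]$ be the conditional probability of $\mathcal D_i$ when client $i$ uses $\rfair$. Then
\begin{multline*}
\PP_{\ron}(\mathcal D_i\cap\mathcal T)\le216^{-\ell}\\
+2^\ell\int_{\mathcal T}u\,q_i(\rfair)\prod_{i'\ne i}q_{i'}(\ron),
\end{multline*}
where the integral includes the seed. Let $\PP_i$ denote the run in which client $i$ uses $\rfair$ and all others use $\roff$. Apply \eqref{eq:geometric} and Cauchy--Schwarz. Since $u^2\le u$ and $q_i(\rfair)\prod_{i'\ne i}q_{i'}(\rext)$ is a probability density, the integral is at most $e\sqrt{\PP_i(\mathcal D_i)}$.

Now average over the directions. Under $\PP_i$, all queries are independent of $e_t,\dots,e_m$. By Hoeffding's inequality, a fixed point detects a given random direction with probability at most $4Je^{-q\nu^2/2}$. The average of $\PP_i(\mathcal D_i)$ is thus at most $4M^2e^{-14\ell}\le4e^{-12\ell}$. Use Jensen's inequality and sum \eqref{eq:couple} over $(t,s)$ and $i$:
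\begin{multline*}
\PP(\prog(\widehat x)=m)\le\frac{3M^2\delta}\epsilon\\
+M^2\bigl(216^{-\ell}+2^{\ell+1}e^{1-6\ell}\bigr).
\end{multline*}
Condition \eqref{eq:regime} implies $\epsilon\ge N^{-1/2}$. The right side is therefore at most $12N^{-1/2}+7e^{-3\ell}$, which is at most $1/2$ for large $N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Give every client the loss $A\Phi((x-x_0)/\lambda)$, ignoring unused coordinates, and scale the outlier oracle by $A$. We choose the parameters so that Lemma~\ref{lem:progress} applies and $\|\nabla F\|^2\ge\gamma$ wherever $\prog<m$. Some fixed choice of directions then has $\E\|\nabla F(\widehat x)\|^2\ge\gamma/2$. Below, $c_0$ is a small universal constant, $N$ is large relative to $1/c_0$, and the displayed constants $c,C$ do not depend on $c_0$.

For (i), take $\Phi=G$ and
\begin{gather*}
\gamma=c_0\min\Bigl\{1,\Bigl(\frac{d^2}{N_\epsilon T^2\ell^4}\Bigr)^{1/5}\Bigr\},\qquad \lambda=24C_0\sqrt\gamma,\\
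A=\lambda^2/C_0,\quad q=\lfloor d/\ell\rfloor,\quad \nu^2=28\ell/q,\quad p=16A^2\nu^2.
\end{gather*}
The dimension condition ensures $d\ge\ell^2$ and $\nu\le1/8$. Let $m=l_{J+1}$ be the largest Fibonacci number not exceeding $\lambda^{-2}$. For small $c_0$, we have $m\ge2$ and $m\ge c/\gamma$. Since $(N_\epsilon T^2)^{1/5}\le N_\epsilon\le N$, we also have $m\le N^2$. It follows that $J\le\ell$ and $Jq\le d$.

By Lemma~\ref{lem:chain}, the loss is $1$-smooth, and its initial gap and squared gradient norm are at most $\lambda^2m\le1$. Its squared gradient norm is at least $\gamma$ where $\prog<m$. The noise variance is at most one. Finally, $p\le C\gamma^2\ell^2/d$ gives
\[
pT\le Cc_0^2\Bigl(\frac{T\ell^2}{dN_\epsilon^2}\Bigr)^{1/5}\le Cc_0^2,\qquad
\frac{N_\epsilon(pT)^2}m\le Cc_0^5.
\]
Thus \eqref{eq:rare} holds for small $c_0$.

For (ii), take $\Phi=\widehat G$, $q=1792\ell$ and $\nu=1/8$, so that $q\nu^2=28\ell$. Whenever $J\le\ell$, Lemma~\ref{lem:bounded} gives dimension $\mathcal O(\ell^4)$ and a universal $C_4$ such that $\widehat G$ is $C_4\ell^2$-smooth, $|\widehat G|\le C_4\ell^4m$, and $\|\nabla\widehat G\|\ge1/(C_4\ell^4)$ where $\prog<m$. Set
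\begin{gather*}
\gamma=c_0(N_\epsilon T^2)^{-1/5}\ell^{-14},\qquad \lambda=C_4^2\ell^6\sqrt\gamma,\\
A=C_4^3\ell^{10}\gamma,\qquad p=A^2.
\end{gather*}
Let $m$ be the largest Fibonacci number not exceeding $1/(2AC_4\ell^4)$. As before, $2\le m\le N^2$, so $J\le\ell$.

The loss is $1$-smooth, is bounded by $1/2$ in absolute value, and has the required gradient lower bound. The noise variance is at most $1/4$. These facts give Assumptions~\ref{a1} and~\ref{a3} and $\E|\widetilde f_i(z)|^2\le1$. Moreover,
\begin{gather*}
pT\le Cc_0^2(T/N_\epsilon^2)^{1/5},\\
N_\epsilon(pT)^2/m\le CN_\epsilon T^2\ell^{54}\gamma^5\le Cc_0^5,
\end{gather*}
so \eqref{eq:rare} holds for small $c_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}(ii). For the upper bound, the class satisfies Assumptions~\ref{a1} and~\ref{a3} with $L=\sigma=1$ and $\Delta=2$. By Theorem~\ref{thm:privacy}, the choice $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-privacy. Apply Corollary~\ref{cor:rates}(i), and note that $N_\epsilon^{-2/3}\le(N_\epsilon T^2)^{-1/5}$ when $T\le N_\epsilon^{7/6}$.
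\end{IEEEproof}

\end{document}
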